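# Artificial Bottlenecks in a Network Resource Allocation Game

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the proportional allocation game on a network, where price anticipating users bid separately for each link. Its Nash equilibria can lose a quarter of the maximum aggregate utility, even when every user is negligible relative to the whole network. We ask whether this loss can be recovered, without changing the mechanism, by adding artificial links that limit weighted sums of the real link loads. For every $\epsilon>0$ we construct such links from the capacities alone. For all nonnegative, nondecreasing, continuous concave utilities, every pure Nash equilibrium then loses at most a quarter of the largest *individual* utility at the optimum, plus a fraction $\epsilon$ of the total.

We also determine how many links are needed. Suppose there are $J$ real links, each user needs at most $L$ of them, and $k$ is a fixed multiple of $L$. As the network grows and the users become negligible, the best loss attainable with $J^k$ links tends to $L/(4k)$, and $o(J^{k+1})$ links do no better. For unrestricted routes, $2^{\Theta(J)}$ links are needed. If each user has one route from a known list of polynomial size, quasi-polynomially many links are sufficient, and in the worst case necessary.

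## 1 Introduction

A large network may serve a great many users and still offer little competition at any one place. A user who accounts for a tiny fraction of all traffic can dominate his own access link. If capacity is sold link by link, he has reason to hold back his demand in order to keep the local price down.

The standard model of such a market is due to Kelly [1]: users submit payments, and capacity is divided in proportion to them. Hajek and Gopalakrishnan [2] characterized the Nash equilibrium of a single link. Johari and Tsitsiklis [3] considered networks in which users bid on each link, and proved that every equilibrium achieves at least $3/4$ of the maximum aggregate utility; see also [4]. This bound does not improve as the network grows, since the worst single link can be copied any number of times.

Better guarantees have been obtained by changing the allocation or payment rule [5, 6, 7]. Recently, Caragiannis, Fotakis, and Skoulakis [8] approached full efficiency in this way on one resource with a uniform price. A second line of work obtains near efficiency when the markets for the individual goods become large [9, 10].

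In this paper we keep the proportional rule, allow every link to have a dominant user, and change the network instead. The question is suggested by Example 2 of [3], where a link that imposes no additional constraint nevertheless affects the game. *Can a manager who knows nothing about the utilities improve the equilibria by adding links that are almost redundant?*

The answer is yes. Let $v_r$ be the utility of user $r$ at an optimal allocation. The bound of [3] on the utility lost is $\frac14\sum_r v_r$. We give artificial links, which withhold at most a fraction $\epsilon$ of the capacity, under which the utility lost at every pure equilibrium is at most

$$\frac14\max_r v_r+\epsilon\sum_r v_r .$$

All users still pay the same price per unit of each real link. The reason for the improvement is that a user's market power depends on his share of the links that have positive prices. Our construction forces all such links to measure nearly the same combination of the loads, so that the network behaves like a single market.

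It is known in other models that the organization of trade affects market power. Wash sales and duplicate trading posts change the equilibria of strategic market games [11, 12]. Closest in spirit, Rostek and Yoon [13] show that seemingly redundant trading protocols can improve welfare in a double auction. Nguyen [14] shows that small changes to supply constraints can greatly improve incentives in random assignment without money. The benefit of linking many decisions goes back to Jackson and Sonnenschein [15], whose construction uses a prior, and the design of networks for selfish routing is studied in [16]. We are not aware of earlier guarantees of the above form, or of bounds on the number of markets they require.

Section 2 describes the model and its equilibria. Section 3 gives the construction and its guarantee (Theorem 4). Section 4 proves a lower bound for every design with few links (Theorem 6), which matches the construction in the regimes listed in Corollary 9. Section 5 considers a manager who knows the possible routes, and Section 6 concludes.

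## 2 Background

There are $J$ *real links* and $R$ users. We measure the use of each link as a fraction of its capacity. User $r$ receives utility $V_r(x_r)$ from a bundle $x_r\in\mathbb R^J_+$. Throughout the paper, $V_r$ is nonnegative, nondecreasing, concave, and continuous. This is the model of Section 5 of [3], and it includes users with several routes. A *single route user* has a nonempty set $B$ of links and a utility $U_r(\min_{j\in B}C_jx_j)$, where $C_j$ is the capacity of link $j$.

The benchmark is the following problem.

SYSTEM:
$$\text{maximize }\sum_r V_r(x_r)\quad\text{subject to }\sum_r x_r\le \mathbf 1,\quad x_r\ge0 .$$

We write $x^S$ for an optimal solution, $v_r=V_r(x_r^S)$, and $V^S=\sum_r v_r$. The *load* of an allocation is $y=\sum_r x_r$. For a vector $a$ and a set $S$, we let $a(S)=\sum_{j\in S}a_j$.

### 2.1 Artificial Links

A *design* is a finite set $A\subset\mathbb R^J_+$ containing the unit vectors $e_1,\dots,e_J$. Each $a\in A$ is a link of capacity one, and a user needs $a\cdot x$ units of it in order to use the bundle $x$. The unit vectors are the real links, and the others are *artificial*. The design admits the loads

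$$P_A=\{y\ge0:\ a\cdot y\le1\text{ for all }a\in A\}.$$

A link is *saturated* if $a\cdot y=1$. We always compare with $V^S$, so capacity withheld by the design counts as a loss.

Every link is sold by the extended mechanism of [3]. User $r$ submits a bid $w_{ar}\ge0$ and a request $\phi_{ar}\ge0$ to link $a$, whose price is $p_a=\sum_r w_{ar}$. If $p_a>0$, we call the link *priced*, and the user receives $z_{ar}=w_{ar}/p_a$. If $p_a=0$, the requests are granted when they sum to at most one, and otherwise nothing is allocated. The payoff of user $r$ is $\tilde V_r(z_r)-\sum_a w_{ar}$, where

$$\tilde V_r(z_r)=\max\{V_r(x):\ x\ge0,\ a\cdot x\le z_{ar}\text{ for all }a\in A\}.\tag{1}$$

An *outcome* $(x,p)$ consists of the prices and a maximizer $x_r$ in (1) for each user. All equilibria in this paper are pure.

**Theorem 1 (Johari and Tsitsiklis, [3])** *Suppose that finitely many resources are sold by this mechanism, and that utilities are nonnegative, nondecreasing, concave, and continuous in the amounts received. Then a Nash equilibrium exists, and every Nash equilibrium achieves at least $3/4$ of the maximum aggregate utility attainable with those resources.*

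The function $\tilde V_r$ is clearly nonnegative, nondecreasing, and concave. To see that it is continuous, let $\mu$ be the smallest positive entry of any link. If $x$ is feasible in (1) for $z$, then $(x-\delta\mathbf 1/\mu)^+$ is feasible for every $z'\ge0$ with $\|z'-z\|_\infty\le\delta$, and $V_r$ is uniformly continuous on bounded sets. Thus an equilibrium exists under every design.

### 2.2 Nash Equilibrium

The next lemma adapts the characterization in [3]. We write $s_{ar}=a\cdot x_r$ for the *share* of user $r$ in link $a$.

**Lemma 2** *A pair $(x,p)\ge0$ is the outcome of a Nash equilibrium if and only if:*

1. *The load lies in $P_A$, and every priced link is saturated and has $s_{ar}<1$ for all $r$.*
2. *Each $x_r$ maximizes $V_r(x)-m_r\cdot x$ over $x\in P_A$, where*
$$m_r=\sum_{a:\,p_a>0}\frac{p_a}{1-s_{ar}}\,a.\tag{2}$$

*Proof.* Let $W_{ar}$ be the total bid on $a$ by users other than $r$. For $x\in P_A$, define

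$$f_r(x)=\sum_{a:\,W_{ar}>0}W_{ar}\frac{a\cdot x}{1-a\cdot x}\in[0,\infty].$$

Any bundle $x$ that user $r$ can use lies in $P_A$ and costs him at least $f_r(x)$. If $f_r(x)$ is finite, he can come arbitrarily close to this cost by placing small positive bids on the links with $W_{ar}=0$. The supremum of his payoff is therefore $\sup_{P_A}(V_r-f_r)$.

At an equilibrium, every priced link has at least two bidders, and every user uses all that he receives of it. Otherwise someone could lower a bid without losing utility. This gives Condition 1. Conversely, under Condition 1, the bids $w_{ar}=p_as_{ar}$ and requests $\phi_{ar}=s_{ar}$ produce the prices $p$ and give each user exactly his shares.

In both cases $W_{ar}=p_a(1-s_{ar})$, user $r$ pays $f_r(x_r)$, and $\nabla f_r(x_r)=m_r$. Thus $(x,p)$ is an equilibrium outcome exactly when each $x_r$ maximizes $V_r-f_r$. Since $V_r$ is concave, and $f_r$ is convex and differentiable at $x_r$, this is equivalent to Condition 2. $\square$

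In particular, user $r$ pays $q\cdot x_r$, where $q=\sum_a p_a a$ is the same for everyone. Artificial links introduce no price discrimination.

## 3 Price of Anarchy with Artificial Bottlenecks

We begin with an example in which one added link recovers almost all of the loss.

**Example 1** Let $J\ge4$ and $N\ge2$. Each real link $j$ has one large user with utility $x_j$, and $N$ small users with utility $\alpha x_j$, where $\alpha=N/(2N-1)\le2/3$. Thus $V^S=J$. By Lemma 2, there is an equilibrium with all prices $1/2$, in which each large user receives $1/2$ and each small user receives $1/(2N)$. Its aggregate utility $J(1+\alpha)/2$ tends to $3J/4$ as $N\to\infty$.

Now add a backbone $\sum_j y_j\le C$, with $J-1<C<J$, and consider any equilibrium. Some real link $j$ is unsaturated, and hence unpriced. Its large user $r$ receives less than one, so Condition 2 gives $m_{jr}\ge1$. The backbone must therefore be priced, and nobody takes capacity that he does not value. The share of user $r$ in the backbone is at most $1/C$, so its price per unit of traffic is at least $1-1/C>\alpha$. The small users buy nothing, and the aggregate utility is $C$, which can be arbitrarily close to $V^S$.

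At $C=J$ the inefficient equilibrium survives. There is also an efficient one, in which only the backbone is priced, at $1-1/J$ per unit of traffic. $\square$

One backbone does not suffice in general, because a link of little value can absorb the whole reduction in capacity. The following lemma identifies what a design must achieve. It rests on the inequality $s(s^*-s)\le(s^*)^2/4$, which is familiar from proofs of the $3/4$ bound and its routing analogue; see [17].

**Lemma 3** *Let $(x,p)$ be an equilibrium outcome, and let $x^*$ be an allocation with load in $P_A$. Let $h_r$ be the maximum of $a\cdot x_r^*$ over priced links, or zero if there are none. Then*

$$\sum_r V_r(x_r)\ge\sum_r\Big(1-\frac{h_r}{4}\Big)V_r(x_r^*).$$

*Proof.* Fix $r$, and let $\beta=h_r/4\le1/4$. Condition 2, applied at $x_r^*$ and at $0$, shows that $V_r(x_r)-m_r\cdot x_r$ is at least $V_r(x_r^*)-m_r\cdot x_r^*$ and is nonnegative. Hence

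$$(1-\beta)V_r(x_r^*)\le V_r(x_r)+m_r\cdot\big((1-\beta)x_r^*-x_r\big).$$

On a priced link put $s=a\cdot x_r$ and $s^*=a\cdot x_r^*$. We have $s(s^*-s)\le(s^*)^2/4\le\beta s^*$, which rearranges to $(1-\beta)s^*-s\le(1-s)(s^*-s)$. By (2),

$$(1-\beta)V_r(x_r^*)\le V_r(x_r)+\sum_a p_a\,a\cdot(x_r^*-x_r).$$

When we sum over $r$, the last term is nonpositive, because priced links are saturated by $x$. $\square$

We now define the design. Fix positive integers $k$ and $G$, and $\eta\in(0,1)$. Partition the real links into at most $G$ blocks, each of size at most $\lceil J/G\rceil$. For every nonnegative integer vector $n$ that is supported in one block and has $\sum_j n_j=k$, include the link

$$n\cdot y\le C_n,\qquad C_n=(1-\eta)k+\frac{\eta}{k}\sum_j n_j^2 .\tag{3}$$

That is, $n/C_n\in A$. The choice $n=ke_j$ gives real link $j$, and a link that mixes several real links has slightly less capacity. We call this design $A(k,G,\eta)$. It has at most $J\lceil J/G\rceil^{k-1}$ links, and exactly $\binom{J+k-1}{k}$ when $G=1$.

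**Theorem 4** *Let $x^S$ be a solution of SYSTEM with $\|x_r^S\|_1\le L$ for all $r$. Let $v_{[G]}$ be the sum of the $G$ largest of the $v_r$ (all of them, if $R<G$). Every Nash equilibrium under $A(k,G,\eta)$ satisfies*

$$\sum_r V_r(x_r)\ \ge\ (1-\eta)\left(V^S-\frac14v_{[G]}-\frac{L}{4k}V^S\right).$$

We may always take $L=J$. If each utility depends on at most $L$ real links, then $x^S$ can be chosen to satisfy the hypothesis.

*Proof.* We show that the priced links of a block are almost identical, and then apply Lemma 3.

*Step 1: If $n$ and $n'$ are saturated links of the same block, then $\|n-n'\|_\infty\le1$.* Suppose that $n_j\ge n_j'+2$. Both vectors sum to $k$, so $n_i'\ge n_i+1$ for some $i$ in the block. The vectors $\bar n=n-e_j+e_i$ and $\bar n'=n'+e_j-e_i$ also define links of the design, and

$$\|\bar n\|_2^2+\|\bar n'\|_2^2-\|n\|_2^2-\|n'\|_2^2=4-2(n_j-n_j')-2(n_i'-n_i)<0.$$

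Therefore
$$(\bar n+\bar n')\cdot y=(n+n')\cdot y=C_n+C_{n'}>C_{\bar n}+C_{\bar n'},$$
which contradicts $y\in P_A$.

*Step 2: Bounding the shares.* Let $x^*=(1-\eta)x^S$. Its load lies in $P_A$, since $C_n\ge(1-\eta)k$. From each block $b$ that has a priced link, choose one such link $n^b$, and put

$$\tau_r=\frac1k\sum_b n^b\cdot x_r^S .$$

Feasibility of $x^S$ gives $\sum_r\tau_r\le G$. By Step 1, every priced link $n$ satisfies

$$\frac{n\cdot x_r^*}{C_n}\le\frac{n\cdot x_r^S}{k}\le\tau_r+\frac Lk .$$

Since also $h_r\le1$, we obtain $h_r\le\min\{1,\tau_r\}+L/k$.

*Step 3: Summing over users.* The weights $\min\{1,\tau_r\}$ lie in $[0,1]$ and sum to at most $G$. Hence $\sum_r h_rv_r\le v_{[G]}+LV^S/k$. Concavity and nonnegativity give $V_r(x_r^*)\ge(1-\eta)v_r$, and Lemma 3 completes the proof. $\square$

Taking $G=1$, $\eta=\epsilon/2$, and $k=\lceil J/(2\epsilon)\rceil$ gives the bound stated in the introduction.

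**Corollary 5** *For every $J$ and $\epsilon\in(0,1)$ there is a design under which, for every population of users, every Nash equilibrium satisfies*

$$V^S-\sum_r V_r(x_r)\le\frac14\max_r v_r+\epsilon V^S.\tag{4}$$

The coefficient $1/4$ cannot be reduced. Given any design, let $a$ be a link with the largest first coordinate $a_1\ge1$, and keep only the users of link 1 in Example 1. Divide their bundles in the inefficient equilibrium by $a_1$, and price only $a$, at $1/(2a_1)$. Lemma 2 shows that this is an equilibrium outcome. Its aggregate utility is at most $(1+\alpha)/2\to3/4$, while $V^S=\max_r v_r=1$.

Some capacity must also be withheld. If $P_A=[0,1]^J$, then by Lemma 2 every equilibrium outcome of the original game survives, with price zero on the artificial links.

## 4 The Number of Artificial Links

Call a population *$\theta$-small* if $V^S>0$ and $V_r(\mathbf 1)\le\theta V^S$ for all $r$. For such a population, Theorem 4 bounds the fraction of utility lost by

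$$\eta+\frac{G\theta}{4}+\frac{L}{4k}.\tag{5}$$

The following lower bound allows links with arbitrary weights and capacities.

**Theorem 6** *For every $\epsilon\in(0,1)$ there is $c>0$ with the following property. Let $\theta\in(0,1]$, let $k$ and $L$ be positive integers with $k\le c\theta J$, and put $\ell=\lceil k/L\rceil$. Suppose that all real links have unit capacity, and that*

$$|A|\le cJ\left(\frac{c\theta J}{k}\right)^k .$$

*Then some $\theta$-small population of single route users, with at most $L$ links on each route, has a Nash equilibrium with*

$$\sum_r V_r(x_r)\le\Big(1-\frac1{4\ell}+\epsilon\Big)V^S.\tag{6}$$

*Proof.* Suppose first that some link has $\|a\|_1>4/3$. Put $N\ge1/\theta$ users on each real link $j$, each with utility $a_j\min\{x_j,1/N\}$. This population is $\theta$-small and has $V^S=\|a\|_1$. Every outcome has aggregate utility at most $a\cdot y\le1<\frac34V^S$. We may therefore assume that

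$$\|a\|_1\le4/3\quad\text{for all }a\in A.\tag{7}$$

Set
$$\gamma=\epsilon/14,\qquad K=\lceil12/(\gamma\theta)\rceil.\tag{8}$$

We will find $K$ links that are saturated together and that pool few of the heavily loaded real links. We then place dominant users on them.

**Lemma 7** *Assume (7). Let $t\ge2kK/\gamma$ be an integer, put $\zeta=4t/(\gamma J)$, and suppose that $\zeta\le1/2$ and $|A|\le(\gamma J/8)\zeta^{-k}$. Then there exist:*

- *a set $T$ of $t$ real links, and a load $y\in P_A$ equal to $1/2$ outside $T$;*
- *links $a^1,\dots,a^K$ saturated by $y$, not necessarily distinct;*
- *disjoint subsets $S_1,\dots,S_K$ of $H=\{j:y_j>1/2\}$, each of size at most $k$,*

*such that the probability measures $\nu_i(S)=\sum_{j\in S}a^i_jy_j$ satisfy $\nu_i(H\setminus S_i)\le2\gamma$.*

*Proof of Lemma. Step 1: There is a set $T$ of size $t$ such that every $a\in A$ has a set $S_a$ with $|S_a|\le k$ and $a(T\setminus S_a)\le\gamma$.* We use the deletion method [18]. Put each real link in $T_0$ independently with probability $\rho=2t/J$. Let $d_a$ be the least size of a set $S$ with $a(T_0\setminus S)\le\gamma$.

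Consider the sum of $a_{j_1}\cdots a_{j_d}$ over ordered $d$-tuples of distinct elements of $T_0$. If $d_a\ge d$, this sum exceeds $\gamma^d$, as we see by summing over one index at a time. Its expectation is at most $(\rho\|a\|_1)^d\le(2\rho)^d$. Markov's inequality gives $\Pr(d_a\ge d)\le\zeta^d$, so

$$\mathbb E\sum_a(d_a-k)^+\le2|A|\zeta^{k+1}\le t.$$

For each $a$, delete from $T_0$ any $(d_a-k)^+$ elements of a set attaining $d_a$. The expected number of remaining elements is at least $2t-t$. Choose a realization in which at least $t$ remain, and let $T$ consist of $t$ of them.

*Step 2: Choosing the load.* Let $y$ maximize $y(T)$ over loads in $P_A$ that equal $1/2$ outside $T$. By (7), the value $3/4$ on $T$ is feasible, so $y(T)\ge3t/4$. Linear programming duality gives multipliers $\pi_a\ge0$, supported on saturated links, with $\sum_a\pi_aa_j=1$ whenever $j\in T$ and $y_j>0$. Writing $\nu_a(U)=\sum_{j\in U}a_jy_j$, we have

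$$\sum_a\pi_a\nu_a(U)=y(U)\le|U|\quad\text{for all }U\subseteq T.$$

Taking $U=T$ shows that $\sum_a\pi_a\ge3t/4$. Thus for every $U\subseteq T$ with $|U|\le kK$, some saturated link has $\nu_a(U)\le4kK/(3t)\le\gamma$.

*Step 3: Choosing the links.* Given $S_1,\dots,S_{i-1}$, let $U$ be their union and let $a^i$ be the link supplied by Step 2. Put $S_i=(S_{a^i}\cap H)\setminus U$. Since $H\subseteq T$ and $y\le\mathbf 1$,
$$\nu_i(H\setminus S_i)\le a^i(T\setminus S_{a^i})+\nu_i(U)\le2\gamma.\qquad\square$$

The next lemma allows routes to extend outside $T$; we use this freedom in Section 5.

**Lemma 8** *Assume (7) and (8), and take the objects given by Lemma 7. Let $B_{ib}$, for $1\le i\le K$ and $1\le b\le\ell$, be pairwise disjoint, possibly empty sets of real links with $T\cap\bigcup_b B_{ib}=S_i$. Then some $\theta$-small population of single route users, whose routes are single links or sets $B_{ib}$, has a Nash equilibrium satisfying (6).*

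*Proof of Lemma.* Let $q=\sum_i a^i$ and $\nu=\sum_i\nu_i$. The measure $\nu$ has total mass $K$, so at most $\gamma K$ indices $i$ have $\nu(\bigcup_b B_{ib})>1/\gamma$. For these indices, replace $S_i$ and all $B_{ib}$ by the empty set. We now have

$$\nu(B_{ib})\le1/\gamma,\qquad\sum_i\nu_i(H\setminus S_i)\le3\gamma K.\tag{9}$$

Define $\sigma\in[0,1]$ by $\sum_i\nu_i(S_i)=\sigma K$. Then $\nu(H)\le(\sigma+3\gamma)K$.

*Step 1: Constructing an equilibrium.* On each nonempty $B_{ib}$ place a *large* user with rate $1/2$ and peak rate $1$. These routes are disjoint, and $y_j\ge1/2$ on all of them. On each real link $j$ place $N\ge2$ *small* users with route $\{j\}$ and peak rate $1/N$, and divide the rest of $y_j$ equally among them.

Let $p_a$ be the number of indices $i$ with $a^i=a$. By (7), all shares are at most $2/3$. Thus Condition 1 of Lemma 2 holds, and the vectors (2) satisfy $q\le m_r\le3q$. Give a user $r$ with route $B$ and peak rate $\bar d$ the utility

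$$V_r(x)=m_r(B)\,\min\Big\{\bar d,\ \min_{j\in B}x_j\Big\}.$$

Then $V_r(x)\le m_r\cdot x$, with equality at $x_r$. Condition 2 holds, so we have an equilibrium outcome.

*Step 2: Estimating the utilities.* Let $F$ be the total utility of the small users on links of $H$, and let $D$ be the total utility of all other users. We may remove the former and double the rates of the latter without exceeding any real capacity or peak rate. Hence $V^S\ge2D$.

We estimate $D$ by splitting each utility $m_r\cdot x_r$ among the real links. The links outside $H$ contribute at least $K-\nu(H)\ge(1-\sigma-3\gamma)K$.

Next put $u_{ib}=\nu_i(B_{ib}\cap H)$. The large user on $B_{ib}$ uses at least $u_{ib}/2$ of link $a^i$ through the real links of $B_{ib}\cap H$. By (2), these links contribute at least $u_{ib}/(2-u_{ib})$. The $\ell K$ numbers $u_{ib}$ have mean $\sigma/\ell$, so convexity gives

$$D/K\ge\psi-3\gamma,\qquad\text{where }\psi=\frac{\sigma}{2-\sigma/\ell}+1-\sigma\ge\frac12 .$$

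In particular, $D\ge K/4$.

The small users on $H$ pay $\nu(H)-\frac12\sum_i q(S_i)\le(\sigma/2+3\gamma)K$ in total. Their shares are at most $4/(3N)$, so their utility exceeds their payment by a factor of at most $(1-4/(3N))^{-1}$. For large $N$ we obtain
$$F/K\le\sigma/2+4\gamma.$$

*Step 3: Comparing with the optimum.* Put $\tau=1/(2\ell)\le1/2$. Then

$$(1-\tau)\psi-\frac\sigma2=(1-\sigma)\left(1-\tau-\frac{\tau\sigma}{2(1-\tau\sigma)}\right)\ge0.$$

It follows that $F\le(1-\tau)D+7\gamma K$, and so

$$\frac{D+F}{V^S}\le\frac{D+F}{2D}\le1-\frac1{4\ell}+14\gamma.$$

This is (6).

*Step 4: The population is $\theta$-small.* We have $\theta V^S\ge\theta K/2\ge6/\gamma$. By (9), a large user with route $B$ has $V_r(\mathbf 1)\le3q(B)\le6\nu(B)\le6/\gamma$. A small user on link $j$ has $V_r(\mathbf 1)\le3q_j/N$, which is at most $6/\gamma$ for large $N$. $\square$

To finish the proof of the theorem, take $c=\gamma^3/216$ and $t=\lceil2kK/\gamma\rceil\le27k/(\gamma^2\theta)$. Then $\zeta\le k/(2c\theta J)\le1/2$, and the assumed bound on $|A|$ implies the one in Lemma 7. Split each $S_i$ into $\ell$ sets $B_{ib}$ of size at most $L$, and apply Lemma 8. $\square$

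We can now compare the two bounds. Consider all $\theta$-small populations in which each utility depends on at most $L$ real links. Let $M(\lambda)$ be the least size of a design under which no equilibrium of any such population loses more than $\lambda V^S$, with $M(\lambda)=\infty$ if there is none.

**Corollary 9**

1. *Fix $\theta$, $L$, and a multiple $k$ of $L$. If $\lambda>L/(4k)+\theta/4$, then $M(\lambda)\le J^k$. If $\lambda<L/(4k)$ is fixed, then $M(\lambda)=\Omega(J^{k+1})$ as $J\to\infty$.*
2. *Fix $L$, a multiple $k$ of $L$, and $\lambda$ with $L/(4(k+1))<\lambda<L/(4k)$. For sufficiently small $\theta$ and sufficiently large $\theta J$,*
$$M(\lambda)=\Theta\big(J(\theta J)^k\big),$$
*with constants depending only on $L$, $k$, and $\lambda$.*
3. *Fix $\theta$ and $\lambda$ with $\theta/4<\lambda<1/4$, and let $L=J$. Then $M(\lambda)=2^{\Theta(J)}$.*

*Proof.* The upper bounds follow from (5) with small $\eta$. In part 1, use $A(k,1,\eta)$. In part 2, use $A(k+1,\lceil\eta/\theta\rceil,\eta)$, which has at most $J\lceil\theta J/\eta\rceil^k$ links. In part 3, use $A(\lceil J/\eta\rceil,1,\eta)$, which has at most $2^{J+\lceil J/\eta\rceil}$ links.

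The lower bounds follow from Theorem 6 with small $\epsilon$. In part 3, take $k=\lfloor c\theta J/2\rfloor$, so that $\ell=1$. $\square$

For example, let $L=1$, and let $J\to\infty$ and then $\theta\to0$. With $J^\kappa$ links, for real $\kappa\ge1$, the best attainable efficiency tends to $1-1/(4\lfloor\kappa\rfloor)$. It stays at $3/4$ for all $\kappa<2$, and then rises in steps to $7/8$, $11/12$, $15/16$, and so on.

## 5 Networks with Known Routes

In Theorem 6 the routes are chosen after the design. We now suppose that the manager knows a list of possible routes, of arbitrary length, but does not know the users or their utilities. The construction combines an entropy penalty with the sampling argument for sparse approximation; see [19].

**Theorem 10** *Let $J\ge2$ and $\epsilon\in(0,1)$, and fix the capacities and a list of $Q$ routes. There is a design with*
$$\exp\big(O(\epsilon^{-4}\ln^2J\,\ln 2Q)\big)$$
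*links under which (4) holds at every Nash equilibrium, for every population of single route users with routes in the list.*

*Proof.* Represent a route $B$ by the vector $u\in[0,1]^J$ with $u_j=(\min_{i\in B}C_i)/C_j$ on $B$ and $u_j=0$ elsewhere. After discarding unused capacity, each $x_r^S$ is the vector of its route multiplied by a scalar in $[0,1]$. Put

$$\delta=\epsilon/2,\qquad\Lambda=2\ln(2Q)/\delta,\qquad k=\lceil4\delta^{-4}\ln J\,\ln2Q\rceil.$$

*Step 1: The design.* For a probability vector $\omega$ and a vector $z$, define

$$E(\omega)=\sum_j\omega_j\ln(J\omega_j),\qquad\Phi(z)=\ln\sum_u\big(e^{\Lambda u\cdot z}+e^{-\Lambda u\cdot z}\big).$$

Then $0\le E\le\ln J$, the function $\Phi$ is convex, $\Phi(0)=\ln2Q$, and $\Phi(z)\ge\Lambda|u\cdot z|$ for every route. For a probability vector $b$, let

$$g(b)=\min_\omega\left\{\frac{E(\omega)}{\ln J}+\frac{\Phi(b-\omega)}{\ln2Q}\right\}.$$

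Taking $\omega=b$ shows that $0\le g\le2$. Hence any minimizer satisfies

$$|u\cdot(b-\omega)|\le\delta\quad\text{for every route }u.\tag{10}$$

For each probability vector $b$ whose entries are multiples of $1/k$, add the link
$$b\cdot y\le1-\delta+\delta g(b)/3.$$
There are at most $J^k$ such links. Their capacities lie in $[1-\delta,1)$, so the choices $b=e_j$ ensure that no real link is saturated.

*Step 2: Any two saturated links $b,b'$ satisfy $|u\cdot(b-b')|\le3\delta$ for every route.* Let $\omega,\omega'$ be their minimizers, and let $\bar b$ and $\bar\omega$ be the two midpoints. Let $\xi$ be the empirical distribution of $k$ independent samples from $\bar b$. Every value of $\xi$ defines a link, and $\mathbb E[\xi\cdot y]=\bar b\cdot y$. Feasibility and saturation therefore give

$$\tfrac12\big(g(b)+g(b')\big)\le\mathbb E\,g(\xi).\tag{11}$$

Each $u\cdot\xi$ is an average of $k$ independent variables in $[0,1]$. By Jensen's inequality and Hoeffding's lemma,

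$$\mathbb E\,\Phi(\xi-\bar\omega)\le\Phi(\bar b-\bar\omega)+\frac{\Lambda^2}{8k}.$$

The difference $\frac12(E(\omega)+E(\omega'))-E(\bar\omega)$ is the average relative entropy of $\omega$ and $\omega'$ with respect to $\bar\omega$. By Pinsker's inequality it is at least $\|\omega-\omega'\|_1^2/8$. Using $\bar\omega$ in the definition of $g(\xi)$, and the convexity of $\Phi$, we obtain

$$\mathbb E\,g(\xi)\le\tfrac12\big(g(b)+g(b')\big)-\frac{\|\omega-\omega'\|_1^2}{8\ln J}+\frac{\Lambda^2}{8k\ln2Q}.$$

Together with (11) and the choice of $k$, this gives $\|\omega-\omega'\|_1\le\delta$. The claim follows from (10).

*Step 3: Applying Lemma 3.* Take $x^*=(1-\delta)x^S$, whose load the design admits. If there is a priced link $b$, then Step 2 gives $h_r\le b\cdot x_r^S+3\delta$ for all $r$. Since $\sum_r b\cdot x_r^S\le1$,
$$\sum_r h_rv_r\le\max_r v_r+3\delta V^S.$$
This also holds if no link is priced. By Lemma 3, the loss is at most $\frac14\max_r v_r+\frac74\delta V^S$, which implies (4). $\square$

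For polynomially many routes this design has quasi-polynomial size. The next theorem shows that polynomial size is not enough in general, even to improve on $3/4$ by a constant.

**Theorem 11** *Fix $\epsilon\in(0,1)$ and $\theta\in(0,1]$. There is $c'>0$ such that, for all large $J$, some list of at most $2J$ routes on $J$ links of unit capacity has the following property. Under every design with at most $J^{c'\ln J}$ links, some $\theta$-small population of single route users with routes in the list has a Nash equilibrium with aggregate utility at most $(3/4+\epsilon)V^S$.*

*Proof.* Take $\gamma$ and $K$ from (8), and put

$$t=\left\lfloor\frac{\ln J}{2\ln(K+1)}\right\rfloor,\qquad k=\left\lfloor\frac{\gamma t}{2K}\right\rfloor=\Theta(\ln J).$$

Draw $\lfloor J/K\rfloor$ independent uniform colorings of the real links with colors $0,\dots,K$. Each agrees with a prescribed coloring of a given set of $t$ links with probability at least $J^{-1/2}$. There are $\exp(O(\ln^2J))$ such prescriptions, and each is missed by all the draws with probability $\exp(-\Omega(\sqrt J))$. For large $J$, we may therefore fix colorings that match every prescription. The list consists of all single links and the nonempty classes of colors $1,\dots,K$ in these colorings.

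Consider any design. If (7) fails, use the population at the start of the proof of Theorem 6. Otherwise, since $\zeta=O(\ln J/J)$, Lemma 7 applies whenever $|A|\le J^{c'\ln J}$, for a suitable $c'>0$. Choose a coloring that gives color $i$ to $S_i$ and color $0$ to the rest of $T$. Let $B_{i1}$ be its class of color $i$, and apply Lemma 8 with $\ell=1$. $\square$

## 6 Conclusion

The efficiency loss of proportional allocation in a large network depends on which constraints are offered for sale. Two sets of links can admit almost the same loads, while one loses a quarter of the aggregate utility and the other loses little more than a quarter of one user's utility. The cost of this improvement is the number of links, and hence the size of each user's message. Theorems 4 and 6 quantify that cost.

Our guarantees concern pure Nash equilibria of the static game; we have not studied how users would reach them. Our lower bounds concern deterministic designs whose links measure fixed linear combinations of the real loads. It remains open whether fewer links suffice when the manager may randomize, or may give users a choice of routes through the artificial part of the network.
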